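\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{defin}{\sc Definition}
\newtheorem{rem}{\sc Remark}

\newenvironment{pf}[1]{\par{\sc #1.}\ }{\hspace*{\fill}$\bullet$\par\vspace{1ex}}
\newenvironment{definition}{\begin{defin}\rm}{\end{defin}}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\Diamond$\end{rem}}

\begin{document}

\title{Algorithmic Identification of Probabilities\\ by a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The task is to find, in the limit, a program for a probability mass
function on a set of natural numbers from an infinite i.i.d.\ sample.
Vit\'anyi and Chater showed that an algorithm does this almost surely
if the target has a program in a given computably enumerable (c.e.) or
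co-c.e.\ set of halting algorithms for probability mass functions.
We give a short elementary proof of this theorem in full generality.
Add up the squared differences between a candidate's probabilities and
the observed frequencies at sample sizes $2,4,8,\ldots$. Almost surely
the sum is finite for the target and infinite for every other
candidate, and a single loop finds a candidate with a finite sum.
The technical tool is the variance of the binomial distribution.
No limit theorem of probability, error tolerance, or estimate of tail
mass is needed. The same loop yields the companion theorem for
dependent data.
\end{abstract}

\section{Introduction}\label{sect.intro}
Think of a language as a set of natural numbers, and of a speaker as a
source that emits its elements with certain probabilities. A listener
can estimate these probabilities by counting, but the estimates will
in general keep changing forever. Vit\'anyi and Chater
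\cite{VC13,VC17} ask the listener to settle, after finitely many
mistakes, on one program that computes the probabilities exactly.
Their main theorem says that this is possible for independent
identically distributed (i.i.d.) data when the admissible programs
form a c.e.\ or co-c.e.\ set.

The usual way to prove such a statement is to accept, at each sample
size, the first candidate that fits the frequencies within some
tolerance. The tolerance must tend to zero, yet eventually dominate
the random fluctuations of all the frequencies tested, and the fit
must be decidable in finite time. Most of the work goes into
reconciling these demands. We avoid them by letting each candidate
accumulate its errors and asking only whether the total is finite.

\subsection{Preliminaries}\label{sect.prel}
Write ${\cal N}$ for the natural numbers and fix a computable list
$T_0,T_1,\ldots$ of algorithms, for instance all Turing machines.
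A set of algorithms is given by its set $A \subseteq {\cal N}$ of
indexes. A {\em learner} is an algorithm that reads data
$x_1,x_2,\ldots$ and outputs its current guess, an index, at every
step of its computation. It {\em identifies $e$ in the limit} if all
but finitely many guesses equal $e$ \cite{Go67}. A condition is
{\em semidecidable} if a procedure, which may read the data, halts
exactly when the condition holds. When it halts we say that the
condition is {\em confirmed}.

\subsection{Related work}\label{sect.rel}
Cover \cite{Co73} identified a mean from a countable set, with a
tolerance supplied by the law of the iterated logarithm.
Angluin \cite{An88} identified a probability mass function from a
uniformly computable list; by the account in \cite{VC13} her tools are
that law and the Kolmogorov--Smirnov test. Barron and Cover
\cite{BC91} treated countable lists by minimum description length, as
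a statistical rather than an algorithmic problem. Recently Leshem
\cite{Le26} made Cover's rule computable and extended it to dependent
data with linear variance growth. His rule identifies one real
parameter from a uniformly computable list, using shrinking rational
tolerances and matching precisions. Some restriction on the candidates
is necessary: Bienvenu, Figueira, Monin and Shen \cite{BFMS18} showed
that not even the class of all computable Bernoulli measures can be
identified.

The proof of the i.i.d.\ theorem in \cite{VC13} uses the strong law of
large numbers, a fluctuation bound of iterated-logarithm type, and a
truncation of the alphabet that depends on the candidate and on the
sample size. Over an infinite alphabet it needs the fluctuation bound
for all letters simultaneously. One can substitute Hoeffding's or
Chebyshev's inequality and the Borel--Cantelli lemma for these limit
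theorems, but a tolerance still has to be chosen and the test of fit
made decidable.

For dependent data, \cite{VC13} searches for a measure of finite
randomness deficiency, and Barmpalias and Stephan
\cite[Section 2.2]{BS17} give a short variant of that search.
The i.i.d.\ theorem can be reached along this route too. One then
needs Kolmogorov complexity or a universal test, the fact that almost
all sequences are typical, and a proof that no sequence is typical for
two different computable i.i.d.\ measures, all for possibly infinite
alphabets.

Our ingredients are classical. The search is Gold's identification by
enumeration \cite{Go67}. The device of listing each candidate
infinitely often and using its position as a bound comes from the
treatment of measures in \cite{VC13}, which is the closest earlier
argument. Summing variances along a sparse sequence of sample sizes is
the opening move of the textbook second-moment proof of the strong law
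\cite[Section 5.1]{Ch01}. A nonnegative lower semicomputable function
of expectation at most one is an integral test in the sense of Levin
and G\'acs, see \cite[Chapter 4]{LV08}. Our contribution is the
observation that one explicit test of this kind, the series
\eqref{eq.D}, accepts the target, rejects all its rivals, and takes
care of the infinite alphabet. We know of no earlier proof of the
theorem that proceeds in this way.

\subsection{Results}
Section~\ref{sect.iid} states the main theorem of \cite{VC13}
(Theorem~\ref{theo.iid}) and introduces the series. The alphabet is an
arbitrary set of natural numbers, the probabilities are computable
reals, and both c.e.\ and co-c.e.\ sets are covered.
Section~\ref{sect.meas} states the companion theorem for measures
(Theorem~\ref{theo.meas}). We include it because it takes only a few
more lines; that argument is essentially the one in \cite{VC13}.
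Section~\ref{sect.pred} comments on prediction and
Section~\ref{sect.concl} concludes. Appendices~\ref{app.comp} and
\ref{app.meas} recall definitions. The complete proofs are in
Appendix~\ref{app.proofs}, and they use no result of the works
discussed above.

\section{Computable Probability Mass Functions and I.I.D. Data}
\label{sect.iid}
Let $L \subseteq {\cal N}$. We call $A$ a {\em set of halting
algorithms for probability mass functions on $L$} if for each
$e \in A$ the algorithm $T_e$ computes a function
$q_e : L \to [0,1]$ with $\sum_{a \in L} q_e(a)=1$. Zero values are
allowed, so the candidates may have different supports. We assume
nothing about $T_e$ for $e \notin A$ or on arguments outside $L$, and
$L$ need not be c.e.

\begin{theorem}\label{theo.iid}
{\sc Identification from I.I.D. Data \cite{VC13}.}
Let $L \subseteq {\cal N}$ and let $A$ be a c.e.\ or co-c.e.\ set of
halting algorithms for probability mass functions on $L$. There is a
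learner with the following property. If $p \in \{q_e : e \in A\}$ and
$x_1,x_2,\ldots$ are drawn i.i.d.\ according to $p$, then almost
surely the learner identifies in the limit an index $e \in A$ with
$q_e=p$. Thus it arrives at its final guess, a finite program for $p$,
in finite time and from finitely many data.
\end{theorem}

As in \cite{VC13}, the learner is not required to know when its guess
has become final. We describe the idea here and give the proof in
Appendix~\ref{app.proofs}. For $k \geq 1$ let
\[
f_k(a)= 2^{-k}\,|\{j \leq 2^k : x_j=a\}|
\]
be the frequency of $a$ among the first $2^k$ data, and let
$S=\{x_1,x_2,\ldots\}$ be the set of letters that ever occur.
The {\em score} of $e \in A$ is
\begin{equation}\label{eq.D}
D(e)=\sum_{a \in S}\,\sum_{k \geq 1}\bigl(f_k(a)-q_e(a)\bigr)^2 .
\end{equation}
The expected score of the target is at most a sum of variances, and
that sum is at most $1$. Any other candidate has infinite score,
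because the frequency of a letter cannot converge to two different
limits. Finally, if a score exceeds a bound then a finite partial sum
reveals this. So the learner tries the candidates over and over with
growing bounds, until it meets one whose bound is never exceeded.

\begin{remark}
Independence enters the proof only through the variance of $f_k(a)$,
so pairwise independence suffices.

The proof also names the sequences on which the learner is sure to
succeed: all those for which the sum $Z$ in \eqref{eq.Z} is finite.
For finite $L$ the sets $\{Z>2^m\}$ are effectively open uniformly in
$m$ and have probability at most $2^{-m}$ by Markov's inequality. They
form a test in the sense of Martin-L\"of \cite{Ma66}. Hence the
learner succeeds on every Martin-L\"of random sequence for the
i.i.d.\ measure of $p$. This is the form in which the theorem is
quoted, for Bernoulli measures, in \cite[Theorem 3]{BFMS18}.
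\end{remark}

\section{Computable Measures}\label{sect.meas}
For dependent data the candidates are measures on $L^\infty$. One
sequence can be typical (Definition~\ref{def.typ}) for several of
them, and the learner may settle on any of these.

\begin{theorem}\label{theo.meas}
{\sc Identification from Typical Data \cite{VC13}.}
Let $L \subseteq {\cal N}$ be finite and let $A$ be a c.e.\ or
co-c.e.\ set such that $T_e$ computes a measure $\mu_e$ on $L^\infty$
for each $e \in A$. There is a learner which, on every sequence that
is typical for at least one of these measures, identifies in the limit
an index $e \in A$ such that the sequence is typical for $\mu_e$.
It arrives at this index in finite time and from finitely many data.
\end{theorem}

The learner is the same as before, with the randomness deficiency
\eqref{eq.def} as the score. The proof is in
Appendix~\ref{app.proofs}.

\section{Prediction}\label{sect.pred}
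For i.i.d.\ data the final guess almost surely gives the exact
distribution of the next draw. The proof also bounds how often this
predictor is revised. Suppose that an index in $A$ for $p$ stands at
position $i$ of the list used in Lemma~\ref{lem.search}. By
\eqref{eq.EZ} and Markov's inequality its score exceeds $i$ with
probability at most $1/i$. So with probability at least $1-1/i$ the
learner revises its guess fewer than $i$ times, whatever the size of
$L$. For dependent data, two measures for which the sequence is
typical can disagree about the next letter; see \cite{VC13} for an
example.

\section{Conclusion}\label{sect.concl}
To identify a hypothesis in the limit from a c.e.\ or co-c.e.\ set, it
is enough to have a score that can be approximated from below and is
finite exactly for the correct hypotheses. For dependent data the
definition of typicality supplies such a score. For i.i.d.\ data a sum
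of squared errors does, and this is verified by computing one
expectation.

\appendix

\subsection{Computability}\label{app.comp}
A set $A \subseteq {\cal N}$ is {\em c.e.} if some algorithm lists
exactly its elements, and {\em co-c.e.} if ${\cal N}\setminus A$ is
c.e. An algorithm {\em computes} a real function $g$ if, given an
argument $y$ in the domain and an integer $t \geq 1$, it halts with a
rational within $1/t$ of $g(y)$. (If $g$ is presented by
approximations from below and from above, as in \cite{VC13}, run both
until they are within $1/t$ of each other.)

A strict inequality between two reals that we can approximate to any
precision is semidecidable: refine the approximations until they
establish it. A condition of the form ``for some $m$,
condition $C_m$ holds,'' with $C_m$ semidecidable uniformly in $m$, is
again semidecidable: interleave the procedures.

\subsection{Kolmogorov Complexity and Measures}\label{app.meas}
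These notions are needed only for Theorem~\ref{theo.meas}. Fix an
optimal universal prefix machine $U$. The prefix complexity $K(y)$ of
a finite sequence $y$ is the least length $|z|$ of a binary program
$z$ with $U(z)=y$ \cite{LV08}. For a probability measure $\mu$ on
$L^\infty$, let $\mu(y)$ be the probability that a sequence begins
with $y$. To compute $\mu$ is to compute the function
$y \mapsto \mu(y)$. Logarithms are binary and $\log (1/0)=\infty$.
We use the same definition of typicality as \cite{VC13}.

\begin{definition}\label{def.typ}
The sequence $x_1,x_2,\ldots$ is {\em typical} for a computable
measure $\mu$ if its {\em randomness deficiency}
\begin{equation}\label{eq.def}
\sup_{n}\Bigl\{\log\frac{1}{\mu(x_1 \ldots x_n)}
-K(x_1 \ldots x_n)\Bigr\}
\end{equation}
is finite.
\end{definition}

\subsection{Proofs of the Theorems}\label{app.proofs}

\begin{lemma}\label{lem.search}
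Let $A$ be a nonempty c.e.\ or co-c.e.\ set. Let each $e \in A$ have a
score $D(e) \leq \infty$, depending on the data, such that $D(e)>i$ is
semidecidable by one procedure for all $e \in A$, all $i \geq 1$, and
all data. Then there is a learner that identifies in the limit an
element of $A$ of finite score whenever there is one.
\end{lemma}

\begin{pf}{Proof}
Compute a list $e_1,e_2,\ldots$ of the elements of $A$ if $A$ is c.e.,
and of all of ${\cal N}$ otherwise, repeating each element infinitely
often. In both cases $e_i \notin A$ is semidecidable (in the first it
never holds). The learner is:
\begin{tabbing}
\quad {\bf for} \= $i:=1,2,\ldots$\\
\> guess $e_i$;\\
\> {\bf wait until} $e_i \notin A$ or $D(e_i)>i$ is confirmed.
\end{tabbing}
The two procedures run in parallel. If $e_i \notin A$ then round $i$
ends, whatever the second procedure does. Hence round $i$, if reached,
lasts forever exactly when $e_i \in A$ and $D(e_i) \leq i$. Such an
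$i$ exists if some element of $A$ has finite score, since that element
occurs at arbitrarily large positions. The learner reaches the least
such $i$ and keeps the guess $e_i$ forever.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{theo.iid}}
Use the score \eqref{eq.D}. Its terms are nonnegative, so $D(e)>i$ if
and only if for some $m$ the finite sum over
$a \in \{x_1,\ldots,x_m\}$ and $k \leq m$ exceeds $i$. For $e \in A$
that sum can be computed to any precision from $T_e$ and the first
$2^m$ data. Hence $D(e)>i$ is semidecidable. By
Lemma~\ref{lem.search} it remains to show that, almost surely, the
elements $e \in A$ of finite score are exactly those with $q_e=p$.

Put
\begin{equation}\label{eq.Z}
Z=\sum_{a \in L}\,\sum_{k \geq 1}\bigl(f_k(a)-p(a)\bigr)^2 .
\end{equation}
The frequency $f_k(a)$ is the average of $2^k$ independent indicators,
each of mean $p(a)$ and variance $p(a)(1-p(a))$. Taking expectations
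of the nonnegative terms one by one gives
\begin{equation}\label{eq.EZ}
{\bf E}\,Z=\sum_{a \in L}\,\sum_{k \geq 1}
\frac{p(a)(1-p(a))}{2^k} \leq 1 .
\end{equation}
So $Z<\infty$ almost surely. Fix data for which this holds.

If $q_e=p$ then $D(e) \leq Z<\infty$. Conversely, let $D(e)<\infty$.
The terms of a convergent series tend to zero, so as $k \to \infty$ we
have $f_k(a) \to p(a)$ for every $a \in L$, and $f_k(a) \to q_e(a)$
for every $a \in S$. Thus $p=q_e$ on $S$. On $L \setminus S$ every
$f_k$ vanishes, and therefore so does $p$. Hence $p \leq q_e$ on all
of $L$. Both functions sum to $1$, so $p=q_e$.
\end{pf}

\begin{pf}{Proof of Theorem~\ref{theo.meas}}
Let $D(e)$ be the deficiency \eqref{eq.def} for $\mu_e$. By
definition it is finite exactly when the data are typical for $\mu_e$.
Moreover, $D(e)>i$ if and only if there are a number $n$ and a program
$z$ with
\[
U(z)=x_1 \ldots x_n
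\quad\mbox{and}\quad
\mu_e(x_1 \ldots x_n)<2^{-i-|z|}.
\]
This is semidecidable for $e \in A$, so Lemma~\ref{lem.search}
applies.
\end{pf}

\end{document}
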